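\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\FNN}{\mathcal{F}_{\rm NN}}
\newcommand{\GNN}{\mathcal{G}_{\rm NN}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\cb}{\mathbf{c}}

\title{Neural Scaling Laws of Deep Operator Networks:\\ A Short Proof by Telescoping}
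\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling laws relate the error of a neural network to its size and to the amount of training data. Liu, Zhang, Liao and Schaeffer proved such laws for Deep Operator Networks (DeepONets). Their main theorem bounds the size of a ReLU DeepONet that approximates a Lipschitz operator uniformly. In this paper, we prove that theorem in about one page, without appeal to any outside result. A telescoping sum gives an exact partition of unity made of four-layer ReLU networks, in every dimension. We use it once for the trunk net and once for the branch net, and the error becomes an average of small numbers. The proof needs no multiplication network, triangulation, reconstruction of the input or extension of the operator. It also gives smaller networks, and a classical counting argument then removes the iterated logarithm from the rates. The generalization bound and the power laws for low-dimensional inputs are derived from the same construction.
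\end{abstract}

\noindent\textbf{Key words:} deep operator learning, neural scaling law, partition of unity, ReLU network

\section{Introduction}

Many tasks in scientific computing ask for a map between function spaces, for example the map from the data of a differential equation to its solution. The architecture of \citet{chen1995}, developed into DeepONet by \citet{lu2021}, represents such a map as $\sum_k a_k(\ub)q_k(\yb)$. The branch nets $a_k$ read a vector $\ub$ of samples of the input function, and the trunk nets $q_k$ read a point $\yb$ of the output domain.

\citet{chen1995} proved that this architecture is universal, and \citet{lanthaler2022} estimated the errors of its components. For general Lipschitz operators, explicit network sizes were obtained in \citet[Theorem 1]{liu2024}, and model and data scaling laws were deduced from them. Their proof first builds a tensor-product partition of unity and emulates its products by the multiplication networks of \citet{yarotsky2017}, tracking the accumulated error. It then reconstructs the input from its samples with a second, smooth partition of unity, and shows that a functional of the reconstruction is a Lipschitz function on a cube. The reconstruction may leave the input set, so the operator has to be available on a larger set. Finally, it controls the failure of the emulated trunk functions to sum to one. \citet{weihs2026} carried this strategy over to multi-task learning, and \citet{yang2026} treated several inputs and Sobolev norms with a spectral reconstruction. The rates in all three papers contain an iterated logarithm.

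Approximate multiplication can be avoided by using the nodal functions of a triangulation, as in \citet{yarotsky2018} and \citet{hong2024}. The closest earlier argument of this kind is that of \citet{song2023} for functionals. It projects the input onto polynomials, triangulates the $D$-dimensional coefficient space, proves that the star of a vertex is convex, and writes the nodal function as a clipped minimum of $D^2+D$ affine functions. That minimum is then computed by a network whose depth grows with $D$.

In this paper, we replace these constructions by one identity. Write $(t)_+=\max\{t,0\}$. For any nonnegative functions $g_1,\dots,g_M$, the functions
\[
\phi_k=\Big(1-\sum_{j<k}g_j\Big)_+-\Big(1-\sum_{j\le k}g_j\Big)_+
\qquad\text{satisfy}\qquad
\sum_{k=1}^M\phi_k=1-\Big(1-\sum_{j=1}^M g_j\Big)_+ .
\]
Thus a single ReLU layer turns overlapping bumps into an exact partition of unity wherever $\sum_j g_j\ge1$. The bumps need not lie on a grid, so we can center them at the sample vectors of actual inputs. Our results, compared with those of \citet{liu2024} in Table \ref{tab}, are the following:
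\begin{enumerate}
\item We prove their approximation theorem under the same hypotheses and for every admissible set of sampling points, with networks of four layers. The entire proof is the proof of Theorem \ref{thm.approx} in Section \ref{proof.approx} together with Appendix \ref{proof.pou}.
\item We deduce their generalization theorem. Both the model and the data scaling law hold without the iterated logarithm.
\item We obtain their two power laws for low-dimensional inputs by changing the set to which the partition of unity is applied.
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & \citet{liu2024} & This paper\\
\hline
Trunk depth & $O(\log\varepsilon^{-1})$ & $4$\\
\hline
Branch depth & $O(c_U^2\log(c_U/\varepsilon))$ & $4$\\
\hline
Approximation error & $(\log N_\#/\log\log N_\#)^{-1/d_1}$ & $(\log N_\#)^{-1/d_1}$\\
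\hline
Squared generalization error & $(\log n/\log\log n)^{-2/d_1}$ & $(\log n)^{-2/d_1}$\\
\hline
\end{tabular}
\caption{Bounds for general Lipschitz operators. Here $\varepsilon$ is the accuracy, $c_U$ the number of sampling points, $N_\#$ the number of nonzero parameters, $n$ the number of training pairs and $d_1$ the dimension of the input domain.}
\label{tab}
\end{table}

The ingredients have precedents. Making a partition of unity by telescoping, with products in place of clipped sums, is a textbook device \citep[Theorem 2.13]{rudin1987}. Bumps with two hidden layers go back to \citet{chui1994}, and ReLU versions appear in \citet{petersen2018}. Four-layer networks with a telescoping output are used for monotone interpolation by \citet{mikulincer2022} and \citet{sartor2025}. Averaging over a finite net is the idea of the Schauder projection, where the bumps are normalized by a division; see \citet[Lemma 3.5]{liushen2026} for a use in operator learning. Our contribution is to observe that the clipped sums give exact and sparse ReLU networks, and that the DeepONet theorem requires nothing more.

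Section \ref{sec.prelim} fixes notation and Section \ref{sec.setup} describes the problem. The results are stated in Section \ref{sec.main} and proved in Section \ref{sec.proof}. Section \ref{sec.conclusion} concludes, and the appendix contains the proofs of the lemmata.

\section{Preliminary}\label{sec.prelim}

\subsection{Neural Network}
A ReLU network with $L$ layers is a function
\[
q(\zb)=W_L\big(W_{L-1}\cdots(W_1\zb+\mathbf b_1)_+\cdots+\mathbf b_{L-1}\big)_++\mathbf b_L,
\]
where $(\cdot)_+$ acts on each entry. We write $\FNN(D,1,L,p,K,\kappa,R)$ for the class of such networks $q:\RR^D\to\RR$ with hidden layers of width at most $p$, with at most $K$ nonzero weights and biases, each of magnitude at most $\kappa$, and with $|q|\le R$ on the input domain. The networks that we construct satisfy the last bound on all of $\RR^D$.

\subsection{Notation}
For vectors and for functions, $\|\cdot\|_\infty$ is the supremum norm. A set is \emph{$r$-separated} if any two distinct members are at distance at least $r$ in this norm. Points $\cb_1,\dots,\cb_m\in\Omega$ form a \emph{$\delta$-cover} of $\Omega\subset\RR^d$ if the Euclidean balls of radius $\delta$ around them cover $\Omega$.

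\section{Problem Setup and Deep Operator Learning}\label{sec.setup}

\subsection{Problem Setup}
Let $U$ and $V$ be nonempty sets of real functions on $\Omega_U=[-\gamma_1,\gamma_1]^{d_1}$ and $\Omega_V=[-\gamma_2,\gamma_2]^{d_2}$, respectively. The target is an operator of the following kind.

\begin{assumption}\label{ass.G}
The operator $G:U\to V$ satisfies $\|G(u)-G(u')\|_\infty\le L_G\|u-u'\|_{L^2(\Omega_U)}$ for all $u,u'\in U$.
\end{assumption}

\subsection{Deep Operator Learning}
Once sampling points in $\Omega_U$ are fixed, $\ub$ denotes the vector of values of $u$ at these points. Given an integer $N$, a trunk class $\cF_1$ and a branch class $\cF_2$, the DeepONet class is
\begin{equation}\label{eq.class}
\GNN=\Big\{(u,\yb)\mapsto \mathrm{CL}_{\beta_V}\Big(\sum_{k=1}^N a_k(\ub)q_k(\yb)\Big):\ q_k\in\cF_1,\ a_k\in\cF_2\Big\}.
\end{equation}
Here $\mathrm{CL}_\beta(t)=\min\{\max\{t,-\beta\},\beta\}$, and $\beta_V$ is the bound on the outputs in Assumption \ref{ass.V} below.

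\section{Main Results}\label{sec.main}

\subsection{Assumptions}
All our assumptions are those of \citet{liu2024}.

\begin{assumption}[Inputs]\label{ass.U}
Every $u\in U$ is $L_U$-Lipschitz for the Euclidean norm and has $\|u\|_\infty\le\beta_U$.
\end{assumption}

\begin{assumption}[Outputs]\label{ass.V}
Every $v\in V$ is $L_V$-Lipschitz for the Euclidean norm and has $\|v\|_\infty\le\beta_V$.
\end{assumption}

Unless we say otherwise, constants, including those hidden in $O$, depend only on the positive numbers $d_1,d_2,\gamma_1,\gamma_2,\beta_U,\beta_V,L_U,L_V,L_G$. We put
\[
\Lambda=(2\gamma_1)^{d_1/2}L_G,\quad C_\delta=\frac1{6\Lambda L_U},\quad C=\big(1+12\sqrt{d_2}\,\gamma_2L_V\big)^{d_2},\quad C_F=100(1+12\Lambda\beta_U).
\]

\subsection{Approximation Error and Model Scaling Law}

\begin{theorem}\label{thm.approx}
Suppose Assumptions \ref{ass.U} and \ref{ass.V} hold. Let $\varepsilon\in(0,1]$ and $\delta=C_\delta\varepsilon$, and let the sampling points $\cb_1,\dots,\cb_{c_U}$ be any $\delta$-cover of $\Omega_U$. There are $N\le C\varepsilon^{-d_2}$ and classes $\cF_1=\FNN(d_2,1,L_1,p_1,K_1,\kappa_1,1)$ and $\cF_2=\FNN(c_U,1,L_2,p_2,K_2,\kappa_2,\beta_V)$ with
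\[
L_1=L_2=4,\qquad p_1=K_1=100^{d_2},\qquad p_2=K_2\le (C_F/\varepsilon)^{c_U},\qquad \kappa_1,\kappa_2=O(\varepsilon^{-1}),
\]
such that the following holds. For every $G$ satisfying Assumption \ref{ass.G}, there are $q_1,\dots,q_N\in\cF_1$ and $a_1,\dots,a_N\in\cF_2$ with
\begin{equation}\label{eq.approx}
\sup_{u\in U}\sup_{\yb\in\Omega_V}\Big|G(u)(\yb)-\sum_{k=1}^N a_k(\ub)q_k(\yb)\Big|\le\varepsilon .
\end{equation}
\end{theorem}

Theorem \ref{thm.approx} is proved in Section \ref{proof.approx}. The proof also covers $\varepsilon>1$, with $\varepsilon^{-1}$ replaced by $1$ in the size bounds. The same section proves the following corollary for a uniform grid.

\begin{corollary}\label{cor.size}
There are constants $C_1,C_2$ such that, in Theorem \ref{thm.approx}, one can choose a $\delta$-cover with $c_U\le C_1\varepsilon^{-d_1}$ and classes with $N(K_1+K_2)\le\exp(C_2\varepsilon^{-d_1})$.
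\end{corollary}

\begin{itemize}
\item \textbf{Connection to existing works.} Theorem 1 of \citet{liu2024} asserts \eqref{eq.approx} with $N=C\varepsilon^{-d_2}$, the same output bounds, and
\begin{gather*}
L_1,K_1=O(\log\varepsilon^{-1}),\qquad p_1=O(1),\qquad \kappa_1=O(\varepsilon^{-d_2-1}),\\
L_2=O\big(c_U^2\log(c_U/\varepsilon)\big),\qquad p_2=O\big((C_F\sqrt{c_U}/\varepsilon)^{c_U}\big),\\
K_2=O\big((C_F\sqrt{c_U}/\varepsilon)^{c_U}c_U^2\log(c_U/\varepsilon)\big),\qquad \kappa_2=O\big(c_U^{c_U/2+1}\varepsilon^{-c_U-1}\big).
\end{gather*}
Theorem \ref{thm.approx} implies each of these bounds. If $N$ and the depths are prescribed exactly, one adds zero terms to the sum and inserts identity layers after the last hidden layer. Each such layer costs at most $p_i$ weights, which the displayed $K_i$ allow.

\item \textbf{Model scaling law.} By Corollary \ref{cor.size}, a budget of $N_\#$ nonzero parameters gives the error $O((\log N_\#)^{-1/d_1})$. We have not optimized constants such as $100^{d_2}$.
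\end{itemize}

\subsection{Generalization Error and Data Scaling Law}

\begin{setting}\label{setting}
Suppose Assumptions \ref{ass.G}--\ref{ass.V} hold. For $i\le n$ and $j\le n_y$, draw $u_i$ from a distribution $\rho_u$ on $U$, points $\yb_{i,j}$ from a distribution $\rho_y$ on $\Omega_V$, and noise variables $\xi_{i,j}$, all independently. For some $\sigma>0$, the noise satisfies $\EE e^{t\xi_{i,j}}\le e^{\sigma^2t^2/2}$ for all real $t$. We observe $\ub_i$, $\yb_{i,j}$ and $v_{i,j}=G(u_i)(\yb_{i,j})+\xi_{i,j}$. Let $\widehat G$ be a measurable minimizer of $\sum_{i,j}(F(u_i,\yb_{i,j})-v_{i,j})^2$ over $F\in\GNN$. Its squared generalization error is
\[
\cE=\EE\big(\widehat G(u,\yb)-G(u)(\yb)\big)^2,
\]
where the expectation is over the data and an independent pair $(u,\yb)\sim\rho_u\otimes\rho_y$.
\end{setting}

\begin{theorem}\label{thm.gen}
In Setting \ref{setting}, let $\varepsilon\in(0,1]$ and use the sampling points and the architecture of Corollary \ref{cor.size}. Then, for a constant $C_3$,
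\[
\cE\le C_3\Big(\varepsilon^2+\Big(\frac{\sigma^2}{n_y}+1\Big)\frac{\exp(C_3\varepsilon^{-d_1})}{n}\Big).
\]
In particular, for $n\ge2$ the choice $\varepsilon=\min\{1,(2C_3/\log n)^{1/d_1}\}$ gives $\cE=O((\log n)^{-2/d_1})$, with a constant that also depends on $\sigma$.
\end{theorem}

Theorem \ref{thm.gen} is proved in Section \ref{proof.gen}.

\begin{itemize}
\item \textbf{Data scaling law.} Theorem 2 of \citet{liu2024} has a factor $\exp(\Theta(\varepsilon^{-d_1}\log\varepsilon^{-1}))$ in place of our $\exp(C_3\varepsilon^{-d_1})$. This accounts for the $\log\log n$ in Table \ref{tab}.
\end{itemize}

\subsection{Utilizing Low-Dimensional Structures}

\begin{assumption}\label{ass.low}
There are orthonormal functions $\omega_1,\dots,\omega_{b_U}\in L^2(\Omega_U)$, a set of $n_x$ sampling points, and a matrix $A\in\RR^{b_U\times n_x}$ with entries bounded by $C_A$ in magnitude, such that $u=\sum_{m=1}^{b_U}(A\ub)_m\,\omega_m$ for every $u\in U$.
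\end{assumption}

\begin{theorem}\label{thm.approx.low}
Suppose Assumptions \ref{ass.U}--\ref{ass.low} hold, and let $\varepsilon\in(0,1]$. The conclusion of Theorem \ref{thm.approx} holds for the sampling points of Assumption \ref{ass.low}, with the same $N$ and $\cF_1$, and with $\cF_2=\FNN(n_x,1,5,p_2,K_2,\kappa_2,\beta_V)$, where
\[
p_2=O(\varepsilon^{-b_U}),\qquad K_2=O(\varepsilon^{-b_U}+n_x),\qquad \kappa_2=O(\varepsilon^{-1}).
\]
The hidden constants also depend on $b_U$ and $C_A$.
\end{theorem}

\begin{theorem}\label{thm.gen.low}
In Setting \ref{setting}, suppose Assumption \ref{ass.low} holds and $n\ge2$. Use the architecture of Theorem \ref{thm.approx.low} with $\varepsilon=n^{-1/(2+b_U+d_2)}$. Then
\[
\cE=O\big(n^{-\frac{2}{2+b_U+d_2}}\log n\big),
\]
with a constant that also depends on $\sigma,b_U,C_A$ and $n_x$.
\end{theorem}

Theorems \ref{thm.approx.low} and \ref{thm.gen.low} are proved in Sections \ref{proof.approx.low} and \ref{proof.gen.low}.

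\begin{itemize}
\item \textbf{Power laws.} We treat $n_x$ as fixed in the rates, as the proofs of Theorems 3 and 4 in \citet{liu2024} do. We then recover their model scaling law $N_\#^{-1/(b_U+d_2)}$ without a logarithmic factor, and their data scaling law with $\log n$ in place of $\log^3n$.
\end{itemize}

\section{Proof of Main Results}\label{sec.proof}

\subsection{Proof of Theorem \ref{thm.approx}}\label{proof.approx}

The only tool is the following lemma (see a proof in Appendix \ref{proof.pou}).

\begin{lemma}\label{lem.pou}
Let $Z\subset[-B,B]^D$ be nonempty and let $r>0$. There are $r$-separated points $\zb_1,\dots,\zb_M\in Z$, with $M\le(1+2B/r)^D$, and nonnegative networks
\[
\phi_1,\dots,\phi_M\in\FNN\big(D,1,4,100^D,100^D,1+(1+B)/r,1\big)
\]
such that
\begin{enumerate}[label=(\roman*)]
\item $\sum_k\phi_k\le1$ on $\RR^D$, with equality on $Z$;
\item $\phi_k(\zb)=0$ whenever $\|\zb-\zb_k\|_\infty\ge2r$.
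\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.approx}]
Apply Lemma \ref{lem.pou} to $\Omega_V$ at the scale $s=\varepsilon/(6\sqrt{d_2}L_V)$. This gives points $\yb_1,\dots,\yb_N\in\Omega_V$, with $N\le C\varepsilon^{-d_2}$, and trunk nets $q_1,\dots,q_N$ of the stated size. Apply it again to $\{\ub:u\in U\}\subset[-\beta_U,\beta_U]^{c_U}$ at the scale $r=\varepsilon/(6\Lambda)=L_U\delta$. This gives networks $\phi_1,\dots,\phi_M$ centered at the sample vectors of some $\bar u_1,\dots,\bar u_M\in U$. Define
\begin{equation}\label{eq.branch}
a_k=\sum_{j=1}^M G(\bar u_j)(\yb_k)\,\phi_j .
\end{equation}
Placing the $\phi_j$ side by side and rescaling their output layers realizes $a_k$ with four layers and parameters of magnitude $O(\varepsilon^{-1})$. Its width and number of nonzero parameters are at most
\begin{equation}\label{eq.K}
p_2=K_2=100^{c_U}M\le100^{c_U}(1+2\beta_U/r)^{c_U}\le(C_F/\varepsilon)^{c_U},
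\end{equation}
and $|a_k|\le\beta_V$ by (i).

Fix $u\in U$ and $\yb\in\Omega_V$. The numbers $\phi_j(\ub)q_k(\yb)$ are nonnegative and sum to one, so
\begin{equation}\label{eq.average}
G(u)(\yb)-\sum_ka_k(\ub)q_k(\yb)=\sum_{j,k}\phi_j(\ub)q_k(\yb)\,\big[G(u)(\yb)-G(\bar u_j)(\yb_k)\big].
\end{equation}
Consider a term with nonzero weight. By (ii), $\|\ub-\bar\ub_j\|_\infty<2r$ and $\|\yb-\yb_k\|_\infty<2s$. Every point of $\Omega_U$ is within $\delta$ of a sampling point, so $\|u-\bar u_j\|_\infty\le2r+2L_U\delta=4r$. Since $\Omega_U$ has volume $(2\gamma_1)^{d_1}$, Assumption \ref{ass.G} gives
\begin{equation}\label{eq.close}
\|G(u)-G(\bar u_j)\|_\infty\le4\Lambda r=2\varepsilon/3 .
\end{equation}
Moreover $|G(\bar u_j)(\yb)-G(\bar u_j)(\yb_k)|\le2\sqrt{d_2}L_Vs=\varepsilon/3$. Hence \eqref{eq.average} is an average of numbers of magnitude at most $\varepsilon$, which proves \eqref{eq.approx}.
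\end{proof}

The corollary comes from a better count of the centers $\bar u_j$. It uses the following estimate of \citet{kolmogorov1959}, whose proof is recalled in Appendix \ref{proof.KT}.

\begin{lemma}\label{lem.KT}
Under Assumption \ref{ass.U}, an $r$-separated subset of $U$ has at most $(4\beta_U/r+2)\,3^T$ elements, where $T=\lceil8\sqrt{d_1}\gamma_1L_U/r\rceil^{d_1}$.
\end{lemma}

\begin{proof}[Proof of Corollary \ref{cor.size}]
Divide $\Omega_U$ into $c_U=\lceil2\sqrt{d_1}\gamma_1/\delta\rceil^{d_1}=O(\varepsilon^{-d_1})$ equal cubes. Their centers form a $\delta$-cover. The functions $\bar u_j$ in the preceding proof are $r$-separated, because their sample vectors are. Lemma \ref{lem.KT} gives $\log M=O(\varepsilon^{-d_1})$, and the claim follows from $K_2=100^{c_U}M$ in \eqref{eq.K}.
\end{proof}

\subsection{Proof of Theorem \ref{thm.gen}}\label{proof.gen}

Let $\cN(\theta)$ be the least size of a subset of $\GNN$ that approximates every member of $\GNN$ within $\theta$, uniformly on $U\times\Omega_V$. We use two lemmata of a standard type; compare \citet{schmidt2020} and \citet{liu2024}. They are proved in Appendices \ref{proof.entropy} and \ref{proof.oracle}.

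\begin{lemma}\label{lem.entropy}
Let $\cF_1$ and $\cF_2$ have output bounds $1$ and $\beta_V$. Suppose that both have depth at most $L$, input dimension and width at most $p$, at most $K$ nonzero parameters, and parameters bounded by $\kappa\ge1$. For a constant $C_4$, every $\varepsilon\in(0,1]$ and every integer $\ell\ge0$,
\begin{equation}\label{eq.entropy}
\log\cN(2^{-\ell}\varepsilon)\le(\ell+1)H,
\end{equation}
where $H=C_4NK\big(L\log(\kappa(p+1))+\log(N/\varepsilon)\big)$.
\end{lemma}

\begin{lemma}\label{lem.oracle}
In Setting \ref{setting}, suppose that some member of $\GNN$ is uniformly within $\varepsilon$ of $G$, and that \eqref{eq.entropy} holds for some $H$ and all $\ell\ge0$. Then
\[
\cE\le322\,\varepsilon^2+\Big(\frac{208\,\sigma^2}{n_y}+16\beta_V^2\Big)\frac Hn .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.gen}]
Since $|G(u)(\yb)|\le\beta_V$, the clipping in \eqref{eq.class} preserves \eqref{eq.approx}. For the architecture of Corollary \ref{cor.size}, Lemma \ref{lem.entropy} gives $H\le\exp(O(\varepsilon^{-d_1}))$. Lemma \ref{lem.oracle} then yields the first bound. When $\log n\ge2C_3$, the stated choice of $\varepsilon$ makes $\exp(C_3\varepsilon^{-d_1})/n=n^{-1/2}$, which gives the second bound. The remaining values of $n$ are covered by $\cE\le4\beta_V^2$.
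\end{proof}

\subsection{Proof of Theorem \ref{thm.approx.low}}\label{proof.approx.low}

\begin{proof}[Proof of Theorem \ref{thm.approx.low}]
Keep the trunk nets of Theorem \ref{thm.approx}. By orthonormality, $\|A\ub\|_2=\|u\|_{L^2(\Omega_U)}\le(2\gamma_1)^{d_1/2}\beta_U$. Apply Lemma \ref{lem.pou} to $\{A\ub:u\in U\}\subset\RR^{b_U}$ at the scale $r=\varepsilon/(3\sqrt{b_U}L_G)$, obtaining $M=O(\varepsilon^{-b_U})$ centers $A\bar\ub_j$. Use \eqref{eq.branch}, evaluated at $A\ub$, as the branch net. If $\phi_j(A\ub)\ne0$, then
\[
\|G(u)-G(\bar u_j)\|_\infty\le L_G\|A\ub-A\bar\ub_j\|_2\le2\sqrt{b_U}L_Gr=2\varepsilon/3 .
\]
This replaces \eqref{eq.close}, and \eqref{eq.approx} follows as before. Writing $A\ub=(A\ub)_+-(-A\ub)_+$ adds one hidden layer with $2b_U$ neurons and at most $2b_Un_x$ weights, each bounded by $C_A$. It at most doubles the number of weights in the next layer. This gives the stated sizes.
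\end{proof}

\subsection{Proof of Theorem \ref{thm.gen.low}}\label{proof.gen.low}

\begin{proof}[Proof of Theorem \ref{thm.gen.low}]
For the architecture of Theorem \ref{thm.approx.low}, Lemma \ref{lem.entropy} gives $H=O(\varepsilon^{-b_U-d_2}\log(2/\varepsilon))$. By the choice of $\varepsilon$, we have $H/n=O(\varepsilon^2\log n)$. Now apply Lemma \ref{lem.oracle}.
\end{proof}

\begin{remark}
Lemmata \ref{lem.entropy} and \ref{lem.oracle} also apply to least squares over larger classes that contain our networks. For classes of the sizes used in \citet{liu2024}, they give $\log H=O(\varepsilon^{-d_1}\log\varepsilon^{-1})$ in general and $H=O(\varepsilon^{-b_U-d_2}\log^3\varepsilon^{-1})$ under Assumption \ref{ass.low}, for $\varepsilon\le1/2$. Balancing $\varepsilon^2$ against $H/n$ returns the rates of that paper.
\end{remark}

\section{Conclusion}\label{sec.conclusion}
We have derived the DeepONet approximation theorem of \citet{liu2024} from one exact partition of unity, used twice. The approximating network is a weighted average of finitely many values of the operator. Its depth is fixed and its branch size is governed by a packing number of the input set, which sharpens the model and data scaling laws. As in the original work, the results concern representation and exact empirical risk minimization. They do not address whether gradient-based training finds such networks.

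\appendix
\section*{Appendix}

\section{Proof of Lemmata in Section \ref{sec.proof}}

\subsection{Proof of Lemma \ref{lem.pou}}\label{proof.pou}

\begin{proof}[Proof of Lemma \ref{lem.pou}]
A cube of side $a$ contains at most $(1+a/r)^D$ points of an $r$-separated set, since it is covered by at most that many half-open cubes of side $r$. Take a largest $r$-separated subset $\{\zb_1,\dots,\zb_M\}$ of $Z$. Then $M\le(1+2B/r)^D$, and every point of $Z$ is within $r$ of some $\zb_k$. Define
\begin{align}
g_k(\zb)&=\Big(1-\sum_{m=1}^D\Big[\Big(\frac{z_m-z_{k,m}}r-1\Big)_++\Big(\frac{z_{k,m}-z_m}r-1\Big)_+\Big]\Big)_+,\label{eq.bump}\\
\phi_k&=\Big(1-\sum_{j<k}g_j\Big)_+-\Big(1-\sum_{j\le k}g_j\Big)_+.\label{eq.phi}
\end{align}
The bump $g_k$ is nonnegative, equals $1$ where $\|\zb-\zb_k\|_\infty\le r$, and vanishes where $\|\zb-\zb_k\|_\infty\ge2r$. The function $\phi_k$ is therefore nonnegative, and it vanishes wherever $g_k$ does, which gives (ii). Telescoping gives $\sum_k\phi_k=1-(1-\sum_jg_j)_+$. Since $\sum_jg_j\ge1$ on $Z$, this proves (i).

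To bound the size, delete from both sums in \eqref{eq.phi} every $j$ with $\|\zb_j-\zb_k\|_\infty\ge4r$. This does not change $\phi_k$: where $g_k>0$ the deleted terms vanish, and where $g_k=0$ the difference is zero either way. The remaining centers lie in a cube of side $8r$, so there are at most $9^D$ of them. Now \eqref{eq.bump} and \eqref{eq.phi} display $\phi_k$ as a four-layer network with hidden widths at most $2D\cdot9^D$, $9^D$ and $2$, and with parameters bounded by $1+(1+B)/r$. Counting layer by layer, the number of nonzero parameters is at most
\[
4D\cdot9^D+(2D+1)9^D+2(9^D+1)+2\le81^D+4\le100^D.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem.KT}}\label{proof.KT}

\begin{proof}[Proof of Lemma \ref{lem.KT}]
Divide $\Omega_U$ into $T$ equal cubes; each has diameter at most $r/(4L_U)$. List their centers $\xb_1,\dots,\xb_T$ in snake order, so that consecutive cubes share a face. Encode $u\in U$ by the integers $\lfloor2u(\xb_t)/r\rfloor$, $1\le t\le T$. The first integer takes at most $4\beta_U/r+2$ values, and consecutive integers differ by at most one. Hence there are at most $(4\beta_U/r+2)3^T$ codes. Two functions with the same code differ by less than $r/2$ at every center, and so by less than $r/2+2L_U\cdot r/(4L_U)=r$ in the supremum norm. Thus the members of an $r$-separated set have distinct codes.
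\end{proof}

\subsection{Proof of Lemma \ref{lem.entropy}}\label{proof.entropy}

\begin{proof}[Proof of Lemma \ref{lem.entropy}]
Put $Q=\kappa(p+1)\ge2$ and $B=\max\{1,\beta_U,\gamma_2\}$. Fix one of the two classes and pad its hidden layers with zeros to width $p$. A network then has at most $LQ^2$ parameters, and its values in layer $l$ are bounded by $BQ^l$. If two parameter vectors differ by at most $h$ in each entry, the largest discrepancy $e_l$ in layer $l$ satisfies $e_0=0$ and $e_l\le Qe_{l-1}+hBQ^l$. The outputs therefore differ by at most $hLBQ^L$.

Group the admissible parameter vectors $(w_i)$ according to the integer vector $(\lfloor w_i/h\rfloor)$, and keep one network from each nonempty group. The integer vector has at most $K$ nonzero entries, each with at most $2\kappa/h+1$ possible values. So there are at most $(1+LQ^2(2\kappa/h+1))^K$ groups. Replacing the $2N$ networks in \eqref{eq.class} by their representatives changes the output by at most $N(1+\beta_V)hLBQ^L$. Choose $h$ so that this equals $\theta\in(0,1]$. Then
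\[
\log\cN(\theta)\le2NK\log\big(1+LQ^2(2\kappa/h+1)\big)\le C_4NK\big(L\log Q+\log(N/\theta)\big).
\]
Take $\theta=2^{-\ell}\varepsilon$ and use $\log2\le L\log Q$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.oracle}}\label{proof.oracle}

The argument combines chaining \citep{dudley1967} with a negative quadratic offset, as in \citet{liang2015}.

\begin{proof}[Proof of Lemma \ref{lem.oracle}]
For a bounded function $f$ on $U\times\Omega_V$, let $\|f\|$ be its norm in $L^2(\rho_u\otimes\rho_y)$, and put
\[
\|f\|_n^2=\frac1{nn_y}\sum_{i,j}f(u_i,\yb_{i,j})^2,\qquad
\langle f,\xi\rangle=\frac1{nn_y}\sum_{i,j}f(u_i,\yb_{i,j})\,\xi_{i,j},\qquad
\nu=\frac{\sigma^2}{nn_y}.
\]

\noindent$\bullet$ \textbf{Finite families.} If $\EE e^{tX_f}\le1$ for some $t>0$ and all $f$ in a fixed finite family $\cA$, then Jensen's inequality gives $\EE\max_fX_f\le t^{-1}\log|\cA|$. We use this twice. Conditionally on the $u_i$ and $\yb_{i,j}$, the mean of $e^{t\langle f,\xi\rangle}$ is at most $e^{t^2\nu\|f\|_n^2/2}$. For any $c>0$, taking $t=2c/\nu$ yields
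\begin{equation}\label{eq.noise}
\EE\max_{f\in\cA}\big(\langle f,\xi\rangle-c\|f\|_n^2\big)\le\frac{\nu}{2c}\log|\cA| .
\end{equation}
If $|f|\le2\beta_V$, the variables $Y_i=(4\beta_V^2n_y)^{-1}\sum_jf(u_i,\yb_{i,j})^2$ are independent and lie in $[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\EE e^{-Y_i}\le e^{-\EE Y_i/2}$. Multiplying over $i$ and taking $t=n/(8\beta_V^2)$ yields, for a family of such functions,
\begin{equation}\label{eq.design}
\EE\max_{f\in\cA}\big(\|f\|^2-2\|f\|_n^2\big)\le\frac{8\beta_V^2}{n}\log|\cA| .
\end{equation}

\noindent$\bullet$ \textbf{Empirical error.} Let $\widehat f=\widehat G-G$. Compare the loss of $\widehat G$ with that of a fixed $\varepsilon$-approximation of $G$ in $\GNN$. Since the noise has mean zero,
\begin{equation}\label{eq.basic}
\EE\|\widehat f\|_n^2\le\varepsilon^2+2\,\EE\langle\widehat f,\xi\rangle .
\end{equation}
By \eqref{eq.entropy}, for each $\ell\ge0$ we can choose $f_\ell$ with $\|f_\ell-\widehat f\|_\infty\le2^{-\ell}\varepsilon$ from a fixed subset of $\GNN-G$ of size at most $e^{(\ell+1)H}$. Then $\widehat f=f_0+\sum_{\ell\ge1}(f_\ell-f_{\ell-1})$. The $\ell$-th increment belongs to a fixed family of at most $e^{(2\ell+1)H}$ functions bounded by $3\cdot2^{-\ell}\varepsilon$. Apply \eqref{eq.noise} with $c=1/8$ to $f_0$ and with $c=2^\ell$ to the $\ell$-th increment, and sum by dominated convergence. With $\|f_0\|_n^2\le2\|\widehat f\|_n^2+2\varepsilon^2$, this gives
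\[
\EE\langle\widehat f,\xi\rangle
\le\frac18\EE\|f_0\|_n^2+4\nu H+\sum_{\ell\ge1}\Big(\frac{9\varepsilon^2}{2^\ell}+\frac{(2\ell+1)\nu H}{2^{\ell+1}}\Big)
\le\frac14\EE\|\widehat f\|_n^2+\frac{37}4\varepsilon^2+\frac{13}2\nu H .
\]
Substituting into \eqref{eq.basic}, we obtain $\EE\|\widehat f\|_n^2\le39\varepsilon^2+26\nu H$.

\medskip
\noindent$\bullet$ \textbf{Generalization error.} Applying \eqref{eq.design} to $f_0$, we conclude that
\[
\cE=\EE\|\widehat f\|^2\le2\varepsilon^2+2\,\EE\|f_0\|^2
\le2\varepsilon^2+4\,\EE\|f_0\|_n^2+\frac{16\beta_V^2H}n
\le10\varepsilon^2+8\,\EE\|\widehat f\|_n^2+\frac{16\beta_V^2H}n .
\]
The bound on the empirical error completes the proof.
\end{proof}

\end{document}
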